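# Sharp support counts in multi-dimensional martingale optimal transport with radial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a cost $f(|x-y|)$ on $\mathbb R^d$, the conditional supports of optimal martingale couplings are governed by a first order equation. For $|x-y|^p$ with $p>1$, $p\ne2$, De March conjectured that this equation has $2d+1$ solutions. We prove that the maximal number of non-degenerate solutions surrounding the starting point is exactly
$$N(d,p)=2d-1+2\min\Big\{d,\Big\lceil\frac1{\max(p,p')-2}\Big\rceil\Big\},\qquad p'=\frac p{p-1}.$$
For $d\ge2$, the bound $2d+1$ therefore fails precisely when $3/2<p<3$, and the count reaches $4d-1$ near $p=2$. Every compactly supported first marginal admits a second marginal whose unique optimizer uses exactly $N(d,p)$ graphs. Conversely, for an absolutely continuous first marginal and finite moments of order $p$, the jump length takes at most $N(d,p)$ values under almost every optimal kernel of full dimension.

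For any non-quadratic radial cost that is smooth off the diagonal, we show that at most $2d$ of these non-degenerate solutions are vertices of their convex hull. We also characterize the costs whose maximal count is $2d$ or $2d+1$. Each of these two laws holds in all dimensions as soon as it holds in the plane.

**Key words.** Martingale optimal transport, local structure, radial cost, rational normal curve, rule of signs.

## 1 Introduction

Martingale optimal transport optimizes the expectation of a cost $c(X,Y)$ over the one-step martingales with given marginals. It is dual to model-free superhedging, see Beiglböck, Henry-Labordère & Penkner [2] and Galichon, Henry-Labordère & Touzi [7]. The martingale constraint forces mass to split, and a basic question is into how many points.

On the line, two points suffice for large classes of costs, by Beiglböck & Juillet [3] and Henry-Labordère & Touzi [9]. In higher dimension, Lim [13] treated radially symmetric marginals. For the distance cost, Ghoussoub, Kim & Lim [8] showed in several situations, including that of full-dimensional kernels, that the support of an optimal kernel consists of extreme points of its convex hull.

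De March [5] studied these supports through the equation $c_x(x,y)=A(y)$, where $A$ is affine. He showed that non-degenerate solutions with $x$ in the interior of their convex hull are realized by optimal couplings. For $c=|x-y|^p$, his Theorem 2.22 states that there are $2d$ solutions if $p\le1$, and $2d+1$ if $1<p<8/5$ or $p>8/3$, counted with multiplicity. On numerical evidence, his Remark 2.24 conjectures the value $2d+1$ for the remaining $p\ne2$. We know of no later improvement of these counts.

We determine the maximal count for all $d\ge1$ and all $p>1$, $p\neq 2$. It is a staircase in $p$, invariant under Hölder conjugation. For $d\ge2$, the conjecture fails at every exponent that it covers. The theorem just quoted also needs a correction, since it fails for $3/2<p<8/5$ and for $8/3<p<3$.

We then explain the role of the number $2d$. For every radial cost it bounds the number of vertices of a non-degenerate support, and generically all other points are interior. Finally, two inequalities in one variable identify the radial costs with maximal count $2d$ or $2d+1$.

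Two tools come from [5]: the reduction to a scalar equation, with the interlacing of its poles, and the use of Descartes' rule. When the linear part of $A$ is symmetric, this scalar equation is the secular equation of numerical optimization, see Forsythe & Golub [6], Hsia, Sheu & Yuan [11], and Cristofari, Dehghan Niri & Lucidi [4]. Our examples with more than $2d+1$ points for power costs are necessarily non-symmetric. The main new step is to reverse the reduction, which allows us to prescribe the scalar equation. The sign arguments are akin to those for cyclic polytopes [15].

Section 2 states the results, Section 3 proves them, and Section 4 gives an explicit example with seven points in the plane.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\operatorname{conv}$, $\operatorname{int}$, $\operatorname{ri}$ for the convex hull, interior and relative interior. The space of real polynomials of degree at most $n$ is $\mathbb R_n[t]$. A function on $(0,\infty)$ has $n$ sign changes if it takes non-zero values of alternating signs at some $r_0<\dots<r_n$. A cross-polytope is a polytope combinatorially equivalent to $\operatorname{conv}\{\pm e_1,\dots,\pm e_d\}$.

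**The martingale optimal transport problem.** Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite first moments. We denote by $\mathcal M(\mu,\nu)$ the set of couplings $\mathbb P(dx,dy)=\mu(dx)\mathbb P_x(dy)$ of $\mu$ and $\nu$ such that $\mathbb P_x$ has barycenter $x$, $\mu$-a.s. An optimizer is a maximizer or a minimizer of $\mathbb P[c]$ over $\mathcal M(\mu,\nu)$. Throughout,
$$c(x,y)=f(|y-x|),\qquad f\in C^\infty(0,\infty),\qquad g(r):=\frac{f'(r)}r,\qquad F(y):=g(|y|)\,y .$$
Thus $c_x(x,y)=-F(y-x)$. **We always assume that $g$ is not constant**, which excludes only the quadratic costs. If $f'(0+)=0$, then $c$ extends to a $C^1$ function and we set $F(0)=0$.

## 2 Main results

### 2.1 Configurations and optimal couplings

**Definition 2.1.** A *configuration* is a set $S\subset\mathbb R^d$ with $0\in\operatorname{ri}\operatorname{conv}S$, on which $F$ is defined and coincides with an affine map $A(y)=My+b$.

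It is *regular* if $S$ is finite, $0\notin S$, $0\in\operatorname{int}\operatorname{conv}S$, and $\nabla F(y)-M$ is invertible for all $y\in S$. It is *generic* if moreover $b,Mb,\dots,M^{d-1}b$ is a basis of $\mathbb R^d$.

We denote by $N_d(f)$ the supremum of the cardinalities of regular configurations in $\mathbb R^d$.

By the implicit function theorem, a regular configuration persists under small perturbations of $(M,b)$. In particular, an arbitrarily small perturbation makes it generic.

The next result is a version of [5, Theorem 2.2]. We include a proof so that nothing below depends on [5].

**Proposition 2.2.** (i) *Assume that $f'(0+)=0$, that $\mu$ is absolutely continuous, and that $c$ is integrable under every element of $\mathcal M(\mu,\nu)$. Let $\mathbb P$ be an optimizer. Then $\operatorname{supp}\mathbb P_x-x$ is a configuration for $\mu$-a.e. $x$ such that $\mathbb P_x$ is not carried by a hyperplane.*

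(ii) *Let $\{y_1,\dots,y_n\}$ be a regular configuration. On every small enough closed ball $B$ centered at $0$, there are smooth maps $T_i$, with $T_i(0)=y_i$ and disjoint images, and smooth weights $\lambda_i>0$ with the following property. For every probability measure $\mu$ on $B$, the measure*
$$\mathbb P(dx,dy)=\mu(dx)\sum_{i=1}^n\lambda_i(x)\delta_{T_i(x)}(dy)$$
*is the unique maximizer in $\mathcal M(\mu,\nu)$, where $\nu$ is its second marginal. If $\mu$ has a $C^\infty$ density on $\mathbb R^d$, so does $\nu$. The same statement holds for minimization.*

### 2.2 Powers of the Euclidean distance

Let $f(r)=r^p/p$ with $p>1$, $p\neq2$. We set $p':=p/(p-1)$ and
$$\alpha:=\frac1{\max(p,p')-2},\qquad N(d,p):=2d-1+2\min\{d,\lceil\alpha\rceil\}.$$

**Theorem 2.3.** *We have $N_d(f)=N(d,p)$. More precisely:*

(i) *Every configuration is contained in a union of $n$ points and of spheres of dimensions $e_1-1,\dots,e_s-1$, on each of which $|y|$ is constant, with*
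$$n+2(e_1+\dots+e_s)\le N(d,p).$$
*A regular configuration has at most $N(d,p)$ points.*

(ii) *There is a regular configuration of $N(d,p)$ points with distinct norms. Its convex hull is a cross-polytope, and the other $N(d,p)-2d$ points lie in the interior.*

The weight $2e$ of a sphere is the multiplicity convention of [5]. For $d\ge2$, the formula reads as follows.

| Exponent $p\ne2$ | $N(d,p)$ |
|---|---|
| $1<p\le\frac32$ or $p\ge3$ | $2d+1$ |
| $2-\frac1j<p\le2-\frac1{j+1}$ or $2+\frac1j\le p<2+\frac1{j-1}$, with $2\le j<d$ | $2d+2j-1$ |
| $2-\frac1d<p<2+\frac1{d-1}$ | $4d-1$ |

**Corollary 2.4.** *Consider the maximization or the minimization of $\mathbb P[|X-Y|^p]$, with $p>1$, $p\ne2$.*

(i) *Let $\mu$ be absolutely continuous, let $\nu$ have a finite moment of order $p$, and let $\mathbb P$ be an optimizer. For $\mu$-a.e. $x$ such that $\mathbb P_x$ is not carried by a hyperplane, $|y-x|$ takes at most $N(d,p)$ values on $\operatorname{supp}\mathbb P_x$.*

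(ii) *For every compactly supported $\mu$ there is a compactly supported $\nu$ for which the optimizer $\mathbb P$ is unique and satisfies the following, $\mu$-a.s. The support of $\mathbb P_x$ consists of exactly $N(d,p)$ points at distinct distances from $x$, and exactly $N(d,p)-2d$ of them are interior to its convex hull. If $\mu$ has a $C^\infty$ density, so does $\nu$.*

**Remark 2.5.** The proof of [5, Theorem 2.22] applies Descartes' rule to the exponents $\{0,\dots,2d\}$ and $\frac2{2-p}+\{0,\dots,2d-2\}$. It needs at most two exponents of the second group to lie outside $[0,2d]$. For $d\ge2$, this requires $-2\le\frac2{2-p}\le4$, whereas the range used there is $-3<\frac2{2-p}<5$.

Theorem 2.3 shows that the conclusion itself fails on the difference of these ranges, for an open set of affine maps. So does the assertion in [5, Proposition 2.28] that at most one point is not extreme.

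### 2.3 Extreme points for general radial costs

The number of points depends on the cost, but the bound on the number of vertices does not.

**Theorem 2.6.** (i) *The convex hull of a regular configuration has at most $2d$ vertices.*

(ii) *In a generic configuration, every point is a vertex or an interior point of the convex hull. If there are $2d$ vertices, the convex hull is a cross-polytope.*

(iii) *For any configuration $S$, the function $g(|y|)$ takes at most $2d$ values on the non-zero extreme points of $\operatorname{conv}S$.*

### 2.4 Radial costs with at most $2d+1$ points

We introduce two conditions which do not involve the dimension.

**(C)** For every $r_0>0$ there are $q\in\mathbb R_2[t]$ and $\ell\in\mathbb R_1[t]$, not both zero, such that
$$r\,|q(g(r))|\le\ell(g(r))\quad\text{for all }r>0,\qquad\text{with equality at }r=r_0 .$$

**(E)** There is $\kappa\in\mathbb R$ such that $r\mapsto|f'(r)-\kappa r|$ is non-increasing.

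**Theorem 2.7.** (i) *If (C) and (E) hold, then $N_d(f)=2d$ for all $d\ge1$.*

(ii) *If (C) holds and (E) fails, then $N_d(f)=2d+1$ for all $d\ge1$.*

(iii) *If (C) fails, then $N_d(f)\ge2d+2$ for all $d\ge2$.*

In particular, $N_2(f)=4$ implies $N_d(f)=2d$ for all $d$, and $N_2(f)=5$ implies $N_d(f)=2d+1$ for all $d$.

**Remark 2.8.** Let $d\ge2$. Outside case (i), Theorem 2.6 and Proposition 2.2 (ii) give smooth marginals whose unique optimizer has kernels with an atom in the interior of the convex hull of their support. The extremality property of [8] then fails. This applies whenever $f'(0+)=0$, because (E) would then force $g$ to be constant.

**Example 2.9.** If $g$ is strictly monotone and $f'$ is a positive concave function of $g$, then (C) holds with $q(t)=t$ and $\ell$ a tangent line. Hence $N_d(f)=2d$ for $\log r$ and for $r^p/p$ with $0\ne p\le1$; the latter agrees with [5]. Similarly, $N_d(f)=2d+1$ for $\sqrt{1+r^2}$ and for $-e^{-r^2/2}$.

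Concavity of $f$ is not sufficient. Let $f'$ be non-increasing, non-constant, and equal to $1$ on $[R,\infty)$, and suppose that (C) holds at some $r_0>R$. Then $|q(t)|\le t\ell(t)$ on $(0,1/R)$, with equality at an interior point, which forces $q=\pm t\ell$. The inequality becomes $f'\,|\ell\circ g|\le\ell\circ g$. So $\ell\circ g$ vanishes where $f'>1$, and $\ell=q=0$, a contradiction. Such a cost falls under case (iii).

## 3 Proofs of the main results

### 3.1 The rational curve carrying a configuration

Let $D$ be a monic real polynomial of degree $d\ge1$. Let $P=(P_1,\dots,P_d)$, where the $P_i$ form a basis of $\mathbb R_{d-1}[t]$, and set $\mathbf y(t):=P(t)/D(t)$.

Along this curve, the affine functions on $\mathbb R^d$ are the fractions $Q/D$ with $Q\in\mathbb R_d[t]$. The linear ones are those with $Q\in\mathbb R_{d-1}[t]$. Therefore:

- $P$ never vanishes;
- any $d+1$ points of the curve are affinely independent;
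- if $d\ge2$, any two points of the curve are linearly independent.

Take nodes $t_0<\dots<t_n$ which are not roots of $D$. Set $\omega(t):=\prod_j(t-t_j)$ and $w_j:=D(t_j)/\omega'(t_j)$. Lagrange interpolation gives
$$\sum_{j=0}^nw_j\frac{Q(t_j)}{D(t_j)}=\text{the coefficient of }t^n\text{ in }Q,\qquad Q\in\mathbb R_n[t].\tag{3.1}$$
Since $\omega'$ alternates in sign along the nodes,
$$w_jw_{j+1}>0\iff D(t_j)D(t_{j+1})<0.\tag{3.2}$$

When $D$ has $d$ real roots $\gamma_1<\dots<\gamma_d$, we denote by $I_0,\dots,I_d$ the open intervals that they delimit, from left to right.

**Lemma 3.1.** *Let $L\subset\mathbb R$ be finite and contain no root of $D$, and let $K:=\operatorname{conv}\mathbf y(L)$.*

(i) *We have $0\in\operatorname{int}K$ if and only if $D$ has $d$ distinct real roots and $L$ meets each of $I_0,\dots,I_d$.*

(ii) *In this case, let $a_i^-<\gamma_i<a_i^+$ be the neighbors of $\gamma_i$ in $L$. The vertices of $K$ are the points $\mathbf y(a_i^\pm)$. Any other point of $\mathbf y(L)$ is a convex combination, with positive weights, of $d+1$ other points of $\mathbf y(L)$, and so lies in $\operatorname{int}K$. If the $a_i^\pm$ are distinct, then $K$ is a cross-polytope.*

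**Proof.** (i) Suppose that $D$ changes sign only $m<d$ times along $L$. Then some $Q$ of degree $m$ satisfies $Q/D>0$ on $L$. This is a linear form, so $0\notin K$. Hence $0\in\operatorname{int}K$ requires $d$ sign changes, which gives the stated condition.

Conversely, choose a node $t_j\in L\cap I_j$ for each $j$. By (3.2) the weights have the same sign, and by (3.1) we have $\sum w_j=1$ and $\sum w_j\mathbf y(t_j)=0$. Thus $0$ is interior to a simplex contained in $K$.

(ii) Let $t\in L$ differ from all the $a_i^\pm$. We choose $d+2$ nodes in $L$ as follows.

- If $t\in I_m$ with $0<m<d$, take $a_m^+<t<a_{m+1}^-$, and one node in each $I_j$ with $j\ne0,m$.
- If $t\in I_0$, take $t<a_1^-$, and one node in each other interval. The case $t\in I_d$ is symmetric.

By (3.2), the weight of $t$ has the opposite sign to all the others. By (3.1), $\sum w_j=0$ and $\sum w_j\mathbf y(t_j)=0$. This is the required convex combination.

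Now let $\sigma\in\{-,+\}^d$. The function $\prod_i(t-a_i^{\sigma_i})/(t-\gamma_i)$ is affine along the curve. It is non-negative on $L$, and vanishes exactly at the $a_i^{\sigma_i}$. The corresponding points are affinely independent, so they are the vertices of a face of $K$.

If the $a_i^\pm$ are distinct, these $2^d$ faces are facets. Each of their ridges belongs to a second facet of the same family, obtained by changing one sign. The adjacency graph of the facets of a polytope is connected, so there are no other facets. ∎

The next lemma covers degenerate configurations as well. We call $g(|y|)$ the *level* of $y$.

**Lemma 3.2.** *Let $S$ be a finite configuration with $0\notin S$ and $0\in\operatorname{int}\operatorname{conv}S$, and let $L$ be its set of levels. Set*
$$W:=\operatorname{span}\{M^jb:j\ge0\},\qquad k:=\dim W,\qquad E_t:=\ker(t-M).$$
*Let $D$ be the characteristic polynomial of $M|_W$, and let $\mathbf y(t):=(t-M|_W)^{-1}b$. Then:*

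(i) *$D$ has no root in $L$, and $\mathbb R^d=W\oplus\bigoplus_{t\in L}E_t$.*

(ii) *The points of $S$ of level $t$ lie in $\mathbf y(t)+E_t$, and their convex hull contains $\mathbf y(t)$.*

(iii) *If $k\ge1$, then in orthonormal coordinates of $W$ we have $\mathbf y=P/D$, where the components of $P$ form a basis of $\mathbb R_{k-1}[t]$. Moreover, $0$ is interior to $\operatorname{conv}\mathbf y(L)$ in $W$.*

*In particular, a generic configuration equals $\mathbf y(L)$, and its points have distinct levels and distinct norms.*

**Proof.** A point $y\in S$ of level $t$ satisfies $(t-M)y=b$. Write $0$ as a convex combination of all the points of $S$, with positive weights. Let $\Lambda_t$ be the total weight of the level $t$, and let $z_t$ be its barycenter. Then
$$(t-M)z_t=b,\qquad\sum_{t\in L}\Lambda_tz_t=0 .$$
In $\mathbb R^d/W$, the class of $z_t$ is annihilated by $t-M$. Eigenvectors for distinct eigenvalues are independent, so all these classes vanish, and $z_t\in W$.

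If $D(t)=0$ for some $t\in L$, then $(t-M)W$ is a proper $M$-invariant subspace of $W$ containing $b$. This contradicts the definition of $W$. Hence $D(t)\ne0$ and $z_t=\mathbf y(t)$, which gives (ii).

The map $\prod_{t\in L}(t-M)$ is injective on $W$ and vanishes on the $E_t$, so the sum in (i) is direct. It contains $S$, and therefore equals $\mathbb R^d$.

The associated projection onto $W$ maps $S$ onto $\mathbf y(L)$, so $0$ is interior to $\operatorname{conv}\mathbf y(L)$ in $W$. By Cramer's rule, $\mathbf y=P/D$ with components of degree at most $k-1$. These components are independent because $\mathbf y(L)$ spans $W$. ∎

If $S\ne\{0\}$ is an arbitrary configuration, then $V:=\operatorname{span}S$ is also its affine hull, and $A(S)\subset V$. Thus $A(V)\subset V$, and we may work in $V$. There, $0$ is interior to the convex hull of some finite subset of $S\setminus\{0\}$, and Lemma 3.2 applies to every larger finite subset of $S\setminus\{0\}$.

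**Proof of Theorem 2.6.** For generic configurations, (i) and (ii) follow from Lemmas 3.1 and 3.2. Vertices remain vertices under small perturbations, so (i) holds for all regular configurations.

For (iii), take finitely many non-zero extreme points with distinct levels. Apply Lemma 3.2, in $V$, to a finite subset of $S$ containing them. At most $d-k$ levels have $E_t\ne\{0\}$. An extreme point of any other level equals $\mathbf y(t)$. It is a vertex of $\operatorname{conv}\mathbf y(L)$, since this set is contained in $\operatorname{conv}S$. There are at most $2k$ such points, and none if $k=0$. The total is at most $d+k\le2d$. ∎

### 3.2 Reduction to a count of sign changes

Let $D$ be monic with $d$ distinct real roots, and let $P\in\mathbb R_{d-1}[t]^d$ be arbitrary. We identify a scalar polynomial $P$ with $(P,0,\dots,0)$. Define
$$\chi(r):=r\,|D(g(r))|-|P(g(r))|,\qquad r>0 .$$
We call $(D,P)$ *admissible* if each interval $I_j$ contains a value $g(r)$ with $\chi(r)>0$.

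**Proposition 3.3.** *$N_d(f)$ is the supremum of the number of sign changes of $\chi$ over admissible pairs.*

*More precisely, let $(D,P)$ be admissible, and let $\chi$ alternate in sign at $r_0<\dots<r_n$. Then there is a generic configuration with $\det(t-M)=D(t)$ which has a point of norm in each $(r_{j-1},r_j)$.*

**Proof.** Suppose first that $\det(t-M)=D(t)$ and $\mathbf y(t)=(t-M)^{-1}b$. Let $r>0$ be such that $t=g(r)$ is not a root of $D$ and $y=\mathbf y(t)$ has norm $r$. Then $F(y)=ty=A(y)$. We also have
$$\nabla F(y)=tI_d+\frac{g'(r)}r\,yy^{\top},\qquad\mathbf y'(t)=-(t-M)^{-1}y .$$
The determinant formula for a rank one perturbation gives
$$\det\big(\nabla F(y)-M\big)=D(t)\,\frac d{dr}\big(r-|\mathbf y(g(r))|\big).\tag{3.3}$$

Consider a generic configuration, with $D$ and $P$ given by Lemma 3.2. By (3.3), the norms of its points are distinct simple zeros of $\chi$. Each of them gives a sign change, and has nearby points where $\chi>0$. The pair is admissible by Lemma 3.1 (i). This proves one inequality.

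Conversely, let $(D,P)$ be admissible. The assumptions consist of finitely many strict inequalities, so we may perturb $P$ to make its components a basis of $\mathbb R_{d-1}[t]$. The function $r|D(g(r))|/|P(g(r))|$ is then smooth where it is positive. By Sard's theorem it has a regular value $\theta$ arbitrarily close to $1$. After replacing $P$ by $\theta P$, all the zeros of $\chi$ are simple, and $D\circ g\ne0$ at each of them.

Since $(D,P_1,\dots,P_d)$ is a basis of $\mathbb R_d[t]$, there are a matrix $M$ and a vector $b$ with
$$tP(t)=MP(t)+D(t)\,b .\tag{3.4}$$
Each $P(\gamma_i)\neq0$ is an eigenvector of $M$ with eigenvalue $\gamma_i$. Hence $\det(t-M)=D(t)$ and $P/D=(t-M)^{-1}b$. This curve spans $\mathbb R^d$, so $b,\dots,M^{d-1}b$ is a basis. By (3.3), each zero $r$ of $\chi$ gives a non-degenerate solution of $F=A$ of norm $r$.

Choose a zero in each $(r_{j-1},r_j)$. To obtain $0\in\operatorname{int}\operatorname{conv}S$, it suffices by Lemma 3.1 to add a zero with $g(r)\in I_j$ for each $j$. Start from a point where $g\in I_j$ and $\chi>0$, and move towards a point where $g$ lies in another interval. When $g$ first leaves $I_j$, it equals a root of $D$, so $\chi<0$. The required zero lies in between. ∎

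**Lemma 3.4.** *We have $N_1(f)\ge2$ and $N_{d+1}(f)\ge N_d(f)+2$.*

**Proof.** For the first claim, choose $r_*$ with $g'(r_*)\ne0$. Take $D=t-g(r_*)$, and let $P$ be a small positive constant.

For the second, let $(D,P)$ be admissible in dimension $d$. Fix finitely many radii which witness its admissibility and $n$ sign changes of $\chi$.

If $g$ is constant on a component of $\{\chi>0\}$, then $\chi$ increases there, so this component is unbounded. Since $g$ takes at least two values on $\{\chi>0\}$, it is non-constant on some component. We may thus choose $r_*$ with $\chi(r_*)>0$ and $g'(r_*)\ne0$, such that $\gamma:=g(r_*)$ differs from the values of $g$ at the fixed radii. Note that $D(\gamma)\ne0$. Set
$$\widetilde D:=(t-\gamma)D,\qquad\widetilde P:=\big((t-\gamma)P,\ \varepsilon\big).$$
Then $\widetilde\chi(r_*)<0$, while $\widetilde\chi\to|g-\gamma|\,\chi$ pointwise as $\varepsilon\downarrow0$.

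Take $\delta$ small, and then $\varepsilon$ small. The signs at the fixed radii are preserved, and $\widetilde\chi(r_*\pm\delta)>0$. This gives at least $n+2$ sign changes. The values $g(r_*\pm\delta)$ lie on opposite sides of $\gamma$, so the new pair is admissible. ∎

### 3.3 The count for power costs

We use Descartes' rule for real exponents [12]: the number of positive zeros of a non-zero finite sum $\sum a_jt^{\beta_j}$, counted with multiplicity, is at most the number of sign changes of its coefficients ordered by exponent.

**Proof of Theorem 2.3.** By the discussion after Lemma 3.2, and since $N(d,p)$ increases with $d$, we may assume in (i) that $0\in\operatorname{int}\operatorname{conv}S$.

*Step 1: reduction to $p>2$.* The maps $F_p(y)=|y|^{p-2}y$ and $F_{p'}$ are inverse to each other. They multiply each non-zero vector by a positive number, so $0\in\operatorname{int}\operatorname{conv}F_p(S)$. As $F_p(S)=A(S)$, the map $A$ is invertible, and $F_p(S)$ is a configuration for $p'$ with affine map $A^{-1}$.

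Regularity is preserved, because
$$(\nabla F_p)^{-1}-M^{-1}=(\nabla F_p)^{-1}(M-\nabla F_p)M^{-1}.$$
The two convex hulls are affinely equivalent, and $F_p$ acts as a dilation on each set $\{|y|=r\}$. Both statements of the theorem therefore pass between $p$ and $p'$.

From now on $p>2$, so that a point of level $t>0$ has norm $t^\alpha$.

*Step 2: upper bound.* Let $S$ be finite, and apply Lemma 3.2 to $S\setminus\{0\}$. The points of a level with $E_t\ne\{0\}$ lie in
$$(\mathbf y(t)+E_t)\cap\{|y|=t^\alpha\}.$$
This set is a sphere of dimension $\dim E_t-1$, or a point. The total weight of these levels is at most $2(d-k)$.

If $k=0$, there are no other levels. Including the origin, the total weight is at most $2d+1\le N(d,p)$.

If $k\ge1$, then $b\ne0$ and $0\notin S$. Each remaining level carries a single point, and is a positive zero of
$$\Xi(t):=t^{2\alpha}D(t)^2-|P(t)|^2 .$$
By Lemma 3.1, the $k$ roots of $D$ are interlaced with elements of $L\subset(0,\infty)$. They are therefore positive, and the $2k+1$ coefficients of $D^2$ strictly alternate in sign. The polynomial $|P|^2$ has degree at most $2k-2$.

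We claim that the terms of $\Xi$ with exponent at least $2\alpha$ have at most $2k$ sign changes. If $2\alpha$ is an integer, there are at most $2k+1$ such terms. Otherwise, at most one term of $|P|^2$ lies between two consecutive terms of $t^{2\alpha}D^2$. Inserting one sign between two opposite signs creates no additional change, which proves the claim.

There are at most $\min\{2k-1,\lceil2\alpha\rceil\}$ terms with exponent below $2\alpha$. The total number $v$ of sign changes thus satisfies
$$v\le2k+\min\{2k-1,\ 2\lceil\alpha\rceil\}.$$
The constant term $-|P(0)|^2$ is negative and the leading coefficient is $1$, so $v$ is odd. Hence $v\le N(k,p)$, and the total weight is at most
$$N(k,p)+2(d-k)\le N(d,p).$$

If $S$ is infinite, this bound on finite subsets shows that it has finitely many levels. We apply the argument to a finite subset which meets every level and has $0$ in the interior of its convex hull. The resulting points and spheres cover $S$, after adding the origin if it belongs to $S$.

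Finally, a regular configuration can be made generic. Then $k=d$, and there are no spheres.

*Step 3: lower bound.* Let $m:=\min\{d,\lceil\alpha\rceil\}-1$, so that $m\le d-1$ and $m<\alpha$. Set
$$D(t):=\prod_{i=1}^d(t-i),\qquad P(t):=\varepsilon\prod_{j=1}^m(t-j\delta),\qquad0<\delta<\frac1{2m+1}.$$
In the variable $t=g(r)$, we have $\chi=t^\alpha|D(t)|-|P(t)|$.

First fix $\varepsilon>0$ so small that $\chi>0$ at $\frac12,\frac32,\dots,d+\frac12$, uniformly in $\delta$. The pair is then admissible. Moreover, $\chi<0$ at $1,\dots,d$ and $\chi>0$ at $\delta,\dots,m\delta$.

At the points $(j+\frac12)\delta$ with $0\le j\le m$, we have
$$|P|\ge\varepsilon(\delta/2)^m,\qquad t^\alpha|D|=O(\delta^\alpha).$$
Since $m<\alpha$, it follows that $\chi<0$ at these points for small $\delta$. Thus $\chi$ alternates in sign at
$$\tfrac\delta2<\delta<\tfrac{3\delta}2<\dots<(m+\tfrac12)\delta<\tfrac12<1<\tfrac32<\dots<d+\tfrac12 .$$
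This gives $2m+2d+1=N(d,p)$ sign changes.

Proposition 3.3 yields a generic configuration with at least $N(d,p)$ points, hence exactly $N(d,p)$ by Step 2. It has two levels in each bounded interval $(i,i+1)$. By Lemma 3.1 (ii), its convex hull is a cross-polytope and the other points are interior. ∎

**Remark 3.5.** A generic configuration with symmetric $M$ has at most $2d+1$ points, for every $p>1$, $p\ne2$. This follows from the usual convexity of the secular function, as in [11].

Indeed, by Step 1 we may take $p>2$. In an orthonormal eigenbasis of $M$,
$$|\mathbf y(e^s)|^2=\sum_i\frac{b_i^2}{(e^s-\gamma_i)^2},$$
which is strictly log-convex in $s$ on each interval free of poles. The equation $|\mathbf y(t)|=t^\alpha$ therefore has at most two positive solutions in each $I_j$. It has at most one in $I_d$, where $|\mathbf y|$ decreases.

### 3.4 Characterization of the costs with at most $2d+1$ points

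Let $J$ be the range of $g$, which is a non-degenerate interval. We first record three facts about the validity of (C) at a given radius.

(a) If $g(r_0)$ is an endpoint of $J$, then (C) holds at $r_0$. It suffices to take $q=0$ and $\ell=\pm(t-g(r_0))$.

(b) If $r_1<r_2$ and $g(r_1)=g(r_2)=v\in\operatorname{int}J$, then (C) fails at $r_1$. Otherwise $r_2|q(v)|\le\ell(v)=r_1|q(v)|$, so $\ell(v)=0$. As $\ell\ge0$ on $J$, we get $\ell=0$, and then $q=0$.

(c) The set of radii at which (C) holds is closed in $(0,\infty)$. This follows by normalizing $(q,\ell)$ and using compactness.

By (b), condition (C) implies that $g$ is monotone. Replacing $f$ by $-f$ changes neither $N_d(f)$ nor the two conditions. So whenever $g$ is monotone, we assume that it is non-increasing.

**Proof of Theorem 2.7.** *Step 1: under (C), $N_d(f)\le2d+1$.* By Lemma 3.4 we may assume $d\ge2$. Let $\mathbf y(L)$ be a generic configuration.

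Suppose that some interval $I_m$ contains three levels $u<v<u'$. Adding one level from each other interval gives $d+3$ nodes. By (3.2), the weight of $v$ has the opposite sign to all the others. Apply (3.1) to $Q=\ell D$ and $Q=qP_i$, which have degree at most $d+1$. We obtain a probability $\pi$, charging each of the other $d+2$ nodes, such that
$$\pi[\ell]=\ell(v),\qquad\pi[q\,\mathbf y]=q(v)\mathbf y(v),\qquad\text{for all }\ell\in\mathbb R_1[t],\ q\in\mathbb R_2[t].$$
Take the pair $(q,\ell)$ given by (C) at $r_0=|\mathbf y(v)|$. Then
$$\ell(v)=|q(v)\mathbf y(v)|\le\pi\big[|q\,\mathbf y|\big]\le\pi[\ell]=\ell(v).$$
Equality in the triangle inequality puts all the vectors $q(t_j)\mathbf y(t_j)$ on a common ray. The $\mathbf y(t_j)$ are pairwise independent, so $q$ vanishes at $d+1\ge3$ nodes at least. Hence $q=0$ and $\pi[\ell]=0$. Since $\ell\ge0$ at the nodes, we get $\ell=0$, a contradiction.

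Each interval thus contains at most two levels. The smallest level corresponds to the point of largest norm, which is a vertex. By Lemma 3.1 (ii), $I_0$ contains only one level. The total is at most $2d+1$.

*Step 2: under (C) and (E), $N_d(f)=2d$.* By Lemma 3.4 and Step 1, it suffices to show that $I_d$ contains only one level when $d\ge2$.

Otherwise, let $v:=\max L$. By Lemma 3.1 (ii), $\mathbf y(v)=\sum_{j=0}^d\pi_j\mathbf y(t_j)$ with positive weights of sum $1$. The map $F(y)-\kappa y$ is affine on the configuration, so
$$(v-\kappa)\mathbf y(v)=\sum_j\pi_j(t_j-\kappa)\mathbf y(t_j).$$
The point $\mathbf y(v)$ has the smallest norm in the configuration. By (E), each vector $(t_j-\kappa)\mathbf y(t_j)$ therefore has norm at most that of the left-hand side. We have equality in the triangle inequality again. Hence $t_j=\kappa$ for at least $d\ge2$ indices, which is impossible.

*Step 3: if (C) holds and (E) fails, $N_d(f)\ge2d+1$.* By Lemma 3.4, it suffices to prove $N_1(f)\ge3$. Let $\kappa:=\lim_{r\to\infty}g(r)\in[-\infty,\infty)$. We claim that there are $r_1<r_2$ and $\gamma\in(\kappa,g(r_2))$ with
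$$0<r_1\big(g(r_1)-\gamma\big)<r_2\big(g(r_2)-\gamma\big).$$
If $\kappa=-\infty$, take any $r_1<r_2$ and $\gamma$ sufficiently negative. If $\kappa$ is finite, the function $r(g(r)-\kappa)$ is non-negative, and is not non-increasing because (E) fails. Choose $r_1<r_2$ accordingly, and $\gamma$ close to $\kappa$.

Let $D=t-\gamma$, and let $P$ be a constant strictly between the two displayed positive numbers. Then $\chi(r_1)<0<\chi(r_2)$. Moreover, $\chi<0$ at a point $r_3>r_2$ where $g(r_3)=\gamma$, and $\chi(r)\to\infty$ as $r\to\infty$. The pair is admissible and has three sign changes. This completes the proof of (i) and (ii).

*Step 4: proof of (iii) when $g$ is not monotone.* There are $r_1<r_2<r_3$ such that $g(r_2)$ is strictly larger, or strictly smaller, than both $g(r_1)$ and $g(r_3)$. Choose two distinct values lying strictly between $g(r_2)$ and both $g(r_1),g(r_3)$, and let $D$ be the monic quadratic with these roots.

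The function $g$ crosses both roots on $(r_1,r_2)$, and again on $(r_2,r_3)$. For a small positive constant $P$, the pair is admissible and has eight sign changes. Hence $N_2(f)\ge8$, and Lemma 3.4 concludes.

*Step 5: proof of (iii) when $g$ is monotone.* We first choose a convenient radius at which (C) fails. By (a), the value of $g$ at any such radius is interior to $J$. By (b), (C) also fails at the smallest preimage $r_1$ of this value. By (c), it fails near $r_1$. Since $g$ is not constant on any interval $(r_1-\eta,r_1)$, it follows that (C) fails at some $r_0$ with $g'(r_0)\ne0$. Then $r_0$ is the only preimage of $v:=g(r_0)$.

Let
$$\zeta(t,z):=(t,z,tz,t^2z),\qquad Z:=\{\zeta(g(r),z):r>0,\ |z|<r\}\subset\mathbb R^4 .$$
We claim that $\zeta(v,r_0)\in\operatorname{int}\operatorname{conv}Z$. Otherwise some non-constant affine function is non-negative on $Z$ and non-positive at $\zeta(v,r_0)$. Its composition with $\zeta$ has the form $\ell(t)-zq(t)$, and the pair $(q,\ell)$ satisfies (C) at $r_0$. This proves the claim.

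Consequently $\zeta(v,z_0)\in\operatorname{conv}Z$ for some $z_0>r_0$. We now use the Fenchel–Bunt theorem [10, Section III.1.3]: every point in the convex hull of a connected subset of $\mathbb R^m$ is a convex combination of at most $m$ of its points. As $Z$ is connected,
$$\zeta(v,z_0)=\sum_{j=1}^n\pi_j\,\zeta(t_j,z_j),\qquad n\le4,\quad t_j=g(\rho_j),\quad|z_j|<\rho_j,\tag{3.5}$$
where the $\pi_j$ are positive and sum to $1$.

Since $\zeta$ is affine in $z$, we may merge terms with the same $t_j$, keeping the largest $\rho_j$. If some $t_j$ equals $v$, then $|z_j|<r_0$, so $\pi_j<1$. We move this term to the left-hand side and renormalize. This replaces $z_0$ by $(z_0-\pi_jz_j)/(1-\pi_j)>z_0$.

We may thus assume that $t_0:=v,t_1,\dots,t_n$ are distinct. Put $\pi_0:=-1$. Then (3.5) reads
$$\sum_{j=0}^n\pi_j\ell(t_j)=0,\qquad\sum_{j=0}^n\pi_jz_jq(t_j)=0,\qquad\ell\in\mathbb R_1[t],\ q\in\mathbb R_2[t].\tag{3.6}$$
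If $n\le2$, the choice $q=\prod_{j\ge1}(t-t_j)$ gives $z_0=0$, which is false. Hence $d_0:=n-2\in\{1,2\}$.

With $\omega:=\prod_{j=0}^n(t-t_j)$, define the polynomials
$$D:=\omega\sum_{j=0}^n\frac{\pi_j}{t-t_j},\qquad P:=\omega\sum_{j=0}^n\frac{\pi_jz_j}{t-t_j}.$$
Expanding at infinity and using (3.6), we find $\deg D\le d_0$ and $\deg P\le d_0-1$. Also,
$$D(t_j)=\pi_j\,\omega'(t_j),\qquad P(t_j)=z_jD(t_j).$$

The node $v$ is a weighted mean of the others, so it is neither the smallest nor the largest. It follows that $D$ has the same sign at $v$ and at its two neighboring nodes. It changes sign in each of the other $d_0$ gaps between nodes. Thus $D$ has degree $d_0$, with one root in each of these gaps.

Divide $D$ and $P$ by the leading coefficient of $D$. We have $\chi(\rho_j)>0$ for $1\le j\le n$, and $\chi(r_0)<0$. After adding a small constant to $P$, these inequalities persist, and $\chi<0$ also wherever $D\circ g=0$.

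The pair is admissible. Since $g$ is monotone, each of the $d_0+1$ gaps between consecutive radii $\rho_j$ contains either $r_0$ or a zero of $D\circ g$. So $\chi$ has $2d_0+2$ sign changes, and $N_{d_0}(f)\ge2d_0+2$. Lemma 3.4 gives (iii). ∎

### 3.5 Passage to optimal couplings

**Proof of Proposition 2.2.** Replacing $f$ by $-f$, we only need to consider maximization.

(i) We use the monotonicity principle, due to [3] on the line and to [1, 14] in general. It provides a Borel set $\Gamma$ with $\mathbb P[\Gamma]=1$ and the following property. A finitely supported measure on $\Gamma$ maximizes the integral of $c$ among the finitely supported measures with the same marginals and the same conditional barycenters.

Let $\mathcal B$ be the set of tuples $(x,y_0,\dots,y_{d+1})$ such that all $(x,y_j)$ belong to $\Gamma$, the points $y_0,\dots,y_d$ are affinely independent, and $c_x(x,\cdot)$ agrees with no affine map on $\{y_0,\dots,y_{d+1}\}$. Fix such a tuple. There are two positive probability vectors $\lambda^\pm$ on the $y_j$, with the same barycenter $z$, such that
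$$e:=\sum_j(\lambda_j^+-\lambda_j^-)\,c_x(x,y_j)\ne0 .$$
When the $y_j$ move slightly, both vectors can be adjusted continuously to keep the barycenter $z$.

Take two tuples of $\mathcal B$ close to the fixed one, with first entries $x'$ and $x''$. Give the weights $\lambda^+$ to the first and $\lambda^-$ to the second. Exchanging the two kernels preserves the marginals and the barycenters. Since $c$ is $C^1$, optimality gives
$$(x'-x'')\cdot\big(e+o(1)\big)\ge0,$$
where $o(1)$ tends to zero as both tuples approach the fixed one. We may also exchange the roles of the two tuples. Hence
$$|(x'-x'')\cdot e|\le\tfrac12|e|\,|x'-x''|$$
in a neighborhood of the fixed tuple.

The first entries of the tuples in this neighborhood therefore lie in a Lipschitz graph of codimension one. By the Lindelöf property, the projection of $\mathcal B$ on its first entry is Lebesgue negligible.

Let $x$ lie outside this projection. Assume that $\mathbb P_x$ has barycenter $x$, is concentrated on the section $\Gamma_x$, and is not carried by a hyperplane. Then $c_x(x,\cdot)$ agrees with an affine map on $\Gamma_x$, hence on $\operatorname{supp}\mathbb P_x$ by continuity. Moreover, $x\in\operatorname{int}\operatorname{conv}\operatorname{supp}\mathbb P_x$.

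(ii) We follow the construction of [5]. For a large constant $C$, set
$$\Phi(x,y):=\tfrac C2|x|^2+(b-M^\top x)\cdot(y-x)-f(|y-x|).$$
Then $\nabla_x\Phi(0,y)=F(y)-A(y)$. This vanishes at each $y_i$, and its derivative in $y$ is invertible there. For large $C$, the Hessian $\nabla_x^2\Phi$ is positive definite near each $(0,y_i)$.

The implicit function theorem gives smooth maps $T_i$ with
$$T_i(0)=y_i,\qquad\nabla_x\Phi(x,T_i(x))=0,\qquad\nabla T_i(0)\text{ invertible}.$$
For a small ball $B$, they are diffeomorphisms near $B$ with disjoint images. By strict convexity, each $x\in B$ is the unique minimizer of $\Phi(\cdot,T_i(x))$ on $B$.

Write $0$ as a convex combination of the $y_i$ with positive weights. Adjusting the weights of $d+1$ affinely independent points, we obtain smooth $\lambda_i>0$ near $B$ with $\sum\lambda_i=1$ and $\sum\lambda_i(x)T_i(x)=x$. Thus $\mathbb P\in\mathcal M(\mu,\nu)$.

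Let $\psi(y):=-\min_{x\in B}\Phi(x,y)$ on $\bigcup_iT_i(B)$. The function $\Phi+\psi$ is non-negative, and vanishes exactly on the graphs of the $T_i$. For every $\mathbb Q\in\mathcal M(\mu,\nu)$,
$$0\le\mathbb Q[\Phi+\psi]=\tfrac C2\,\mu\big[|x|^2\big]+\nu[\psi]-\mathbb Q[c],$$
with equality for $\mathbb Q=\mathbb P$. So $\mathbb P$ is a maximizer, and every maximizer is concentrated on these graphs. On their union $x$ is a function of $y$, so the maximizer is determined by $\nu$. The smoothness of $\nu$ follows from the change of variables formula. ∎

**Proof of Corollary 2.4.** Part (i) follows from Proposition 2.2 (i) and Theorem 2.3 (i).

For (ii), apply Proposition 2.2 (ii) to the configuration of Theorem 2.3 (ii). If $B$ is small, the points $T_i(x)-x$ still have distinct norms, and the vertices and interior points remain so. By homogeneity of the cost, a dilation reduces any compactly supported $\mu$ to a measure on $B$. ∎

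## 4 A numerical example

Let $d=2$ and $p=5/2$, so that $\alpha=2$. Take
$$D(t)=(t-1)(t-2),\qquad P(t)=\Big(\frac{t-0.01}4,\ 10^{-4}\Big).$$
The identity (3.4) leads to the equation
$$|y|^{1/2}\,y=\begin{pmatrix}2.99&-4925.25\\0.0004&0.01\end{pmatrix}y+\begin{pmatrix}0.25\\0\end{pmatrix},$$
in which the decimals are exact. Its solutions are the points $P(t)/D(t)$ with $t>0$ and $t^2|D(t)|=|P(t)|$. The following rounded values can be checked by hand.

| $t$ | 0.005 | 0.01 | 0.015 | 0.5 | 1 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|---|---|---|---|
| $t^2\lvert D(t)\rvert$ | 0.00005 | 0.00020 | 0.00044 | 0.188 | 0 | 0.563 | 0 | 4.688 |
| $\lvert P(t)\rvert$ | 0.00125 | 0.00010 | 0.00125 | 0.123 | 0.248 | 0.373 | 0.498 | 0.623 |
| sign of the difference | − | + | − | + | − | + | − | + |

There are seven sign changes. Descartes' rule allows at most seven zeros with multiplicity, so there are exactly seven solutions, all non-degenerate by (3.3). By Lemma 3.1, four of them are the vertices of a quadrilateral whose interior contains the origin and the other three. The conjectured number was five.
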